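# A Short Proof of the Sample Complexity Bounds for Ising Graph Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider recovering the graph of an Ising model on $p$ binary variables, each of degree at most $d$, from $n$ samples. We give a short proof of the sufficient condition on $n$ stated by Santhanam and Wainwright, with their constants and with unknown edge parameters. It rests on one identity, obtained by flipping two spins together. We also prove their necessary condition, with the restriction it needs when $d=1$, without correlation inequalities or graph counting.

## I. INTRODUCTION

In *graphical selection* one observes samples from a Markov random field and must name its edges. For Ising models, the difficulty is governed by the smallest edge weight $\lambda$ and by the largest total weight $B$ at a vertex. Santhanam and Wainwright [7] state that $O(e^{4B}\lambda^{-4}\log p)$ samples suffice, and give a necessary condition that is also exponential in $B$. Their journal version [8] has a further factor $B^2$ in the sufficient condition.

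Their argument bounds a divergence between two models from below, deduces that some pairwise correlation separates the models, and then estimates the correlations. Example 1 shows that the first two steps fail for large $B$, so that argument cannot simply be shortened.

Later proofs analyze efficient algorithms that treat one vertex at a time. These include interaction screening [10], multiplicative weights [5] and logistic regression [6], [11]. They give larger exponents: the bound in [10] grows as $e^{6d\max|\theta_{st}|}$, and that in [11] as $B^2e^{12B}$. We know of no earlier valid proof of the bound stated in [7].

We treat two vertices at a time. Given two models and a pair of vertices, we write down a weight under which the correlation of the pair is exactly the hyperbolic tangent of its edge parameter, *whichever of the two models is true*. It follows that two models with different graphs cannot both fit the data. Bennett's inequality and one net then show that the true model fits. No divergence bound, eigenvalue bound, regret bound or Rademacher estimate is needed. As in [7], the decoder is not claimed to be efficient.

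Several ingredients are borrowed. Reweighting by inverse Boltzmann factors is the interaction screening of Vuffray, Misra, Lokhov and Chertkov [10]. The one-vertex identities in (2) are theirs, and Steps 1 and 2 of Section VII adapt their estimates. Testing a candidate against every competitor follows Birgé [2] and Yatracos [12]. Our weight resembles that of the acceptance ratio method [1], and its main property is a form of double robustness, cf. [9]. The clique and single-edge ensembles used for the necessary condition come from [7], [8].

Section II sets up the problem and Section III states the results. Sections IV and V collect elementary facts and standard tools. Section VI contains the identity and the decoder, and Sections VII and VIII prove the two theorems.

## II. PROBLEM STATEMENT

A *model* is a vector $\theta$ of edge parameters $\theta_{st}=\theta_{ts}$, indexed by pairs of distinct vertices in $\{1,\dots,p\}$. It defines the distribution

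$$\mathbb P_\theta(x)=\frac1{Z(\theta)}\exp\Big\{\sum_{s<t}\theta_{st}x_sx_t\Big\},\qquad x\in\{-1,+1\}^p, \tag{1}$$

and the edge set $E(\theta)=\{\{s,t\}:\theta_{st}\ne0\}$.

Fix $1\le d<p$, $\lambda>0$ and $B\ge d\lambda$. Let $\mathcal G_{d,p}$ consist of the models for which

- (a) every vertex has degree at most $d$;
- (b) $|\theta_{st}|\ge\lambda$ on every edge;
- (c) $\sum_t|\theta_{st}|\le B$ for every vertex $s$.

This class contains that of [7], and all models used in our lower bounds belong to both classes. A *decoder* $q$ maps $n$ i.i.d. samples $X^n$ to an edge set. It knows the class, but not the edge parameters. Logarithms are natural.

**Example 1.** Let $p=4$, $d=2$ and $J=B-\lambda$. Two models both put weight $J$ on $\{1,2\}$ and $\{3,4\}$. The first also puts weight $\lambda$ on $\{1,3\}$ and $\{2,4\}$, and the second on $\{1,4\}$ and $\{2,3\}$.

Their normalizing constants are equal by symmetry, and their exponents differ by $\lambda(x_1-x_2)(x_3-x_4)$. So they agree outside the event $\{x_1\ne x_2,\ x_3\ne x_4\}$. This event has probability at most $e^{-4J}$, as one sees by flipping $x_2$ and $x_4$ in the first model.

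Hence the total variation distance is at most $e^{-4J}$, the symmetrized KL divergence is at most $8\lambda e^{-4J}$, and all correlations agree to within $2e^{-4J}$. For fixed $\lambda$ and large $B$, this contradicts Theorem 3 and Lemma 5 of [7], which assert separations of order $e^{-2B}$ and $e^{-2B}/B$. It also shows that error probability at most $1/4$ requires $n\ge\frac12e^{4(B-\lambda)}$. $\square$

## III. RESULTS

The main theorem is the sufficient condition [7, Theorem 1].

**Theorem 1.** *Let $0<\delta\le1$. If*

$$n>\frac{(3e^{2B}+1)^2}{\sinh^4(\lambda/2)}\Big(2\log p+\log\frac1\delta\Big),$$

*then some decoder $q$ satisfies $\mathbb P_\theta(q(X^n)\ne E(\theta))<\delta$ for all $\theta\in\mathcal G_{d,p}$.*

The same proof shows that $n\ge2304\,e^{4B}\lambda^{-2}\log(p^2/\delta)$ also suffices. By Example 1, the exponent $4B$ cannot be lowered.

The second theorem is the necessary condition [7, Theorem 2].

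**Theorem 2.** *Suppose that $d\ge2$ or $B=d\lambda$. If*

$$n\le\frac12\,\frac{e^{B/2}d\lambda(\log pd-1)}{32(e^\lambda-e^{-\lambda})}+\frac14d\log\frac pd,$$

*then for every decoder $q$ some $\theta\in\mathcal G_{d,p}$ has $\mathbb P_\theta(q(X^n)\ne E(\theta))\ge\frac12$.*

The first hypothesis is not printed in [7], although the computations there take $B=d\lambda$. It cannot be dropped. For $d=1$ the graph is a matching, and thresholding the correlations recovers it from a number of samples that does not depend on $B$. The hypothesis $B\ge1$ of [7] is not needed.

## IV. PRELIMINARIES

### A. Flipping spins

For a model $\theta$ and a pair $\{s,t\}$, define the following functions of $x$:

$$h_s=\sum_{u\ne s}\theta_{su}x_sx_u,\qquad Y=x_sx_t,\qquad z=h_s+h_t-2\theta_{st}Y.$$

Thus $z$ collects the terms of (1) that join the pair to the other vertices. We have $|h_s|\le B$ and $|z|\le2(B-|\theta_{st}|)$. Primes denote the same quantities for a model $\theta'$.

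Flipping $x_s$ negates $h_s$ and $Y$, and multiplies $\mathbb P_\theta(x)$ by $e^{-2h_s}$. Let $\bar x$ be $x$ with both $x_s$ and $x_t$ flipped. This double flip fixes $Y$, negates $z$ and $z'$, and multiplies $\mathbb P_\theta(x)$ by $e^{-2z}$. Therefore, for any function $g$,

$$\mathbb E_\theta[Ye^{-h_s}]=0,\qquad \mathbb E_\theta[e^{-2h_s}]=1,\qquad \mathbb E_\theta[e^{-2z}g(X)]=\mathbb E_\theta[g(\bar X)]. \tag{2}$$

### B. A clique with one edge missing

The next lemma is used only for Theorem 2.

**Lemma 1.** *Let $d\ge2$, $B\ge4$ and $\beta=B/d$. Let $Q$ be the model with weight $\beta$ on every edge of a clique on $d+1$ vertices, and let $P$ be the same model with the edge $\{s,t\}$ removed. Then $D(P\|Q)\le4\beta e^{-B}$.*

**Proof** Let $S$ be the sum of the other $d-1$ spins, and let $\mathbb E_0$ refer to the law $e^{\beta S^2/2}/Z_0$ on those spins. Its entropy, $\log Z_0-\frac\beta2\mathbb E_0S^2$, is at most $(d-1)\log2$. Since $Z_0\ge2e^{\beta(d-1)^2/2}$ and $\beta\ge4/d$,

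$$\mathbb E_0S^2\ge(d-1)^2-\frac{2(d-2)\log2}{\beta}\ge(d-1)^2-\frac{d(d-2)}2\ge\frac{d^2}4.$$

By convexity of $u\mapsto\cosh\sqrt u$,

$$\frac{P(Y=1)}{P(Y=-1)}=\mathbb E_0\cosh(2\beta S)\ge\cosh B.$$

So $P(Y=-1)\le2e^{-B}$. Finally,

$$D(P\|Q)=\log\mathbb E_Pe^{\beta Y}-\beta\,\mathbb E_PY\le\beta(1-\mathbb E_PY)=2\beta P(Y=-1).\qquad\square$$

## V. TECHNIQUES

### A. Sufficient number of samples

Write $\hat{\mathbb E}$ for the average over the $n$ samples, and put $\operatorname{dev}(g)=|\hat{\mathbb E}g-\mathbb Eg|$. Suppose $|g|\le b$ and $\mathbb Eg^2\le v$. The inequalities of Bennett and Bernstein [3, Section 2.7] state that, for all $a,\tau>0$,

$$\mathbb P(\operatorname{dev}(g)>a)\le2\exp\Big\{-n\Big(\frac{\tau a}b-\frac{v(e^\tau-1-\tau)}{b^2}\Big)\Big\}, \tag{3}$$

$$\mathbb P(\operatorname{dev}(g)>a)\le2\exp\Big\{-\frac{na^2}{2v+2ab/3}\Big\}. \tag{4}$$

We also use the volume bound: in a $k$-dimensional normed space, any subset of a ball of radius $r$ contains a $\gamma$-net of itself with at most $(1+2r/\gamma)^k$ points. To see this, take a maximal $\gamma$-separated subset and compare volumes.

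### B. Necessary number of samples

Suppose that $k+1$ models $P_i$ have distinct edge sets, and that $D(P_i\|Q)\le D_0$ for some $Q$ and all $i$. The mutual information between a uniform index $i$ and the samples is then at most $nD_0$. If a decoder errs with probability below $\frac12$ on each model, Fano's inequality [4, Section 2.10] gives

$$nD_0\ge\log(k+1)-\log2-\tfrac12\log k. \tag{5}$$

## VI. SEPARATION BETWEEN MODELS

For two models $\theta,\theta'$ and a pair $\{s,t\}$, define the weight

$$W=W_{\theta\theta'}=\frac2{e^z+e^{z'}}=e^{-z}\Big(1-\tanh\frac{z'-z}2\Big). \tag{6}$$

It is symmetric in the two models. Put $m=\mathbb E_\theta e^{-z}$ and $m'=\mathbb E_{\theta'}e^{-z'}$.

**Lemma 2.** *For all $\theta$ and $\theta'$,*

$$\mathbb E_\theta[W]=m,\qquad\mathbb E_\theta[WY]=m\tanh\theta_{st}.$$

**Proof** The measure $e^{-z}\mathbb P_\theta$ is $e^{\theta_{st}Y}$ times a function of the other spins. It has mass $m$, so the integral of $Y$ against it is $m\tanh\theta_{st}$. The double flip preserves this measure and $Y$, and negates $\tanh\frac{z'-z}2$. That term of (6) therefore contributes nothing. $\square$

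*The decoder.* Set

$$\rho=1-e^{-\lambda}\le\tanh\lambda,\qquad m_0=e^{2\lambda-2B},\qquad\epsilon=\frac{\rho m_0}{18},\qquad\bar m=\max(m,m_0).$$

Call $\theta\in\mathcal G_{d,p}$ *admissible* if $|\hat{\mathbb E}[X_sX_te^{-h_s}]|\le\epsilon$ for all $s\ne t$. Say that an admissible $\theta$ *fits* if, for every admissible $\theta'$, every pair, and both $f=1$ and $f=Y$,

$$\big|\hat{\mathbb E}[Wf]-\mathbb E_\theta[Wf]\big|<\rho\bar m/3. \tag{7}$$

The decoder returns the edge set of a model that fits, or the empty set if none does.

**Lemma 3.** *Any two models that fit have the same edges.*

**Proof** Suppose that $\theta$ and $\theta'$ fit and $\theta_{st}\ne0=\theta'_{st}$. Then $|z|\le2B-2\lambda$, so $\bar m=m$. Apply (7) and Lemma 2 to both models, with the same $W$.

Taking $f=Y$ gives $\rho m<\rho(m+\bar m')/3$. So $\bar m'>2m>m_0$, and hence $m'=\bar m'>2m$. Taking $f=1$ now gives $m'-m<(m+m')/3$, that is, $m'<2m$. This is a contradiction. $\square$

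## VII. PROOF OF THEOREM 1

Let $\theta$ be the true model and write $\mathbb E=\mathbb E_\theta$. By Lemma 3, it suffices to show that $\theta$ fits with probability greater than $1-\delta$. A union bound over its competitors costs about $d\log p$ in the exponent. Admissibility will make the relevant variance so small that (3) gains a factor $B\ge d\lambda$, which pays for this.

Put $L=\log(p^2/\delta)$ and $M=e^{2B}$. Since $\sinh^2(\lambda/2)=e^\lambda\rho^2/4$, the hypothesis gives $n>144M^2e^{-2\lambda}\rho^{-4}L$. Thus

$$n\epsilon^2>\frac{4L}{9\rho^2(1-\rho)^2},\qquad\frac{n\epsilon}M>\frac{8L}{\rho^3}.$$

Here $\rho(1-\rho)\le\frac14$. Also $\rho^3\le\frac49\lambda$, because the derivative of $\rho^3$ in $\lambda$ is $3\rho^2(1-\rho)\le\frac49$. Hence

$$n\epsilon^2\ge7L,\qquad\frac{n\epsilon}M\ge\max\Big(\frac{8L}\rho,\ \frac{18L}\lambda\Big). \tag{8}$$

Nothing else about $n$ will be used.

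*Step 1: five averages for each pair.* The functions

$$Y,\qquad Ye^{-h_s},\qquad Ye^{-h_t},\qquad e^{-z},\qquad Ye^{-z}$$

are bounded by $M$, and by (2) each has second moment $1$. By (4) and (8), all of them, for all pairs, have deviation at most $\epsilon$, except with probability at most

$$5p^2\exp\Big\{-\frac L{2/7+1/12}\Big\}\le5\delta e^{-1.7L}<\frac\delta2,$$

where we used $e^L\ge4$. Call this good event $\mathcal A$. On $\mathcal A$, the model $\theta$ is admissible by (2).

If $p=2$, then $W=1$ and (7) already holds on $\mathcal A$. So let $p\ge3$, in which case $L\ge2$.

*Step 2: admissible models are close to $\theta$.* Assume $\mathcal A$, and let $\theta'$ be admissible. The function $\Delta_s=h'_s-h_s$ is a combination of the $X_sX_u$ whose coefficients have $\ell_1$ norm at most $2B$. The mean value theorem and the admissibility of both models give

$$e^{-B}\,\hat{\mathbb E}\Delta_s^2\le\hat{\mathbb E}\big[\Delta_s(e^{-h_s}-e^{-h'_s})\big]\le4B\epsilon.$$

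Expanding the square gives $\operatorname{dev}(\Delta_s^2)\le4B^2\epsilon$. So $\theta'$ lies in the nonrandom set

$$\mathcal K=\{\theta'\in\mathcal G_{d,p}:\ \mathbb E\Delta_s^2\le v\text{ for all }s\},\qquad v=4B(e^B+B)\epsilon.$$

*Step 3: one competitor.* Fix a pair and $\theta'\in\mathcal K$, and let $\kappa=\theta'_{st}-\theta_{st}$. By (6),

$$W=e^{-z}(1-Y\tanh\kappa)+U,\qquad U=e^{-z}\Big(\tanh(\kappa Y)-\tanh\frac{z'-z}2\Big).$$

On $\mathcal A$, therefore, $\operatorname{dev}(Wf)\le2\epsilon+\operatorname{dev}(Uf)$ for $f\in\{1,Y\}$.

Clearly $|U|\le2M$. By the last identity in (2) and the bound $|\tanh a+\tanh b|\le|a+b|$,

$$\mathbb EU^2=\mathbb E\Big(\tanh(\kappa Y)+\tanh\frac{z'-z}2\Big)^2\le\mathbb E\Big(\frac{\Delta_s+\Delta_t}2\Big)^2\le v.$$

Apply (3) with $b=2M$ and $\tau=B$. Since $v(e^B-1-B)\le4B\epsilon M$,

$$\mathbb P\big(\operatorname{dev}(Uf)>3\epsilon\big)\le2e^{-Bn\epsilon/(2M)}\le2e^{-2B/\rho-6.5dL}. \tag{9}$$

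For the last inequality, (8) shows that $Bn\epsilon/(2M)$ is at least $8B/\rho$ and at least $9dL$. Average these two bounds with weights $\frac14$ and $\frac34$.

*Step 4: all competitors.* The coefficients of $z'$ form a vector in $\mathbb R^{2p}$ with at most $2d$ nonzero entries and $\ell_1$ norm at most $2B$. Apply the volume bound on each support of size $2d$. For each pair, this gives a nonrandom set $\mathcal N\subseteq\mathcal K$ such that every $\theta'\in\mathcal K$ has some $\theta''\in\mathcal N$ with $|z'-z''|\le\rho/10$ everywhere. Using $B\ge\rho$ and $eu\le e^u$,

$$|\mathcal N|\le\binom{2p}{2d}\Big(1+\frac{40B}\rho\Big)^{2d}\le\Big(41p\cdot\frac{eB}{\rho d}\Big)^{2d}\le(41p)^{2d}e^{2B/\rho}.$$

By (9), $\operatorname{dev}(Uf)\le3\epsilon$ for all pairs, all members of $\mathcal N$ and both $f$, except with probability at most

$$2p^2(41p)^{2d}e^{-6.5dL}\le2\delta\,(41^2/p^9)^d<\frac\delta2.$$

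Suppose that this event and $\mathcal A$ both hold, and let $\theta'$ be admissible. By Step 2 it has a neighbor $\theta''\in\mathcal N$. By (6), $|W_{\theta\theta'}-W_{\theta\theta''}|\le\rho e^{-z}/20$. By Lemma 2, $W_{\theta\theta'}f$ and $W_{\theta\theta''}f$ have the same mean. Hence

$$\operatorname{dev}(W_{\theta\theta'}f)\le5\epsilon+\frac\rho{20}(m+\epsilon)\le\Big(\frac5{18}+\frac{19}{360}\Big)\rho\bar m<\frac{\rho\bar m}3.$$

So $\theta$ fits. $\square$

**Remark.** Since $\rho e^\lambda\ge\lambda$, we have $\epsilon\ge\lambda e^\lambda/(18M)$. It follows that (8) also holds when $n\ge2304M^2L/\lambda^2$. This proves the claim made after Theorem 1.

## VIII. PROOF OF THEOREM 2

Let $\beta=B/d\ge\lambda$. Since $e^\lambda-e^{-\lambda}\ge2\lambda$, for $d\ge2$ the hypothesis gives

$$n\beta\le\frac{Be^{B/2}}{128}(\log pd-1)+\frac B4\log\frac pd. \tag{10}$$

*Case $d\ge2$, $B\ge4$.* Let $Q$ consist of $\lfloor p/(d+1)\rfloor$ disjoint cliques on $d+1$ vertices, with weight $\beta$ on each edge and any remaining vertices isolated. Its number of edges $k$ satisfies $k\ge3$ and $k>pd/4\ge p/d$. In particular, $\log pd-1\le\frac32\log k$.

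Consider $Q$ together with the $k$ models obtained by deleting one edge. Lemma 1 allows $D_0=4\beta e^{-B}$, and (10) gives

$$nD_0\le\Big(\frac3{64}Be^{-B/2}+Be^{-B}\Big)\log k\le\frac1{10}\log k.$$

If every error probability were below $\frac12$, then (5) would give $k+1\le2k^{3/5}$. This is false for all $k\ge3$.

*Case $d\ge2$, $B\le4$.* Consider the empty graph and all graphs with a single edge of weight $\beta$. These are $w=\binom p2+1$ models, and each has mass function at most $(1+\tanh\beta)2^{-p}$. The success probabilities of any decoder on them therefore sum to at most $(1+\tanh\beta)^n$. It suffices to show that this is at most $w/2$.

By (10), $n\beta\le\frac14(\log pd-1)+\log(p/d)$. Since $p\ge3$ and $d\ge2$,

$$(1+\tanh\beta)^n\le e^{n\beta}\le\frac{p^{5/4}}{(ed^3)^{1/4}}\le\frac{p^{5/4}}2\le\frac w2.$$

*Case $d=1$, $B=\lambda$.* Use the same $w$ models. Since $\lambda e^{\lambda/2}\le e^\lambda-e^{-\lambda}$, the hypothesis gives $n\le\frac13\log p$. As $n$ is an integer and $p\ge2$, we get $(1+\tanh\beta)^n\le2^n\le p/2\le w/2$. $\square$
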